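# Singular Points of Minimal Residual and Conjugate Residual Methods

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The conjugate residual method of Luenberger [1] treats an equation

$$F(x)=0, \tag{1.1}$$

in which $F:R^n\to R^n$ has a symmetric, possibly indefinite, Jacobian. It decreases $E(x)=\|F(x)\|^2$ along directions built from the residuals $r=F(x)$. The linear case is $F(x)=Ax-b$. The main source of such equations is the minimization of $f(u)$ subject to $h(u)=0$, for which

$$F(u,\lambda)=\big(\nabla f(u)+h'(u)^t\lambda,\ h(u)\big). \tag{1.2}$$

The derivative of $E$ along the residual is $2\rho(x)$, where $\rho(x)=(r,F'(x)r)$. A point with $r\ne0$ and $\rho=0$ is called *singular*, and so is its residual. Such points lie arbitrarily close to any solution at which $F'$ is nonsingular and indefinite.

A special step for an exactly singular residual is given in [1]. That paper ends with two cautions. An error in the first direction is never corrected, which calls for restarts. The descent may also die out as a singular point is approached, which calls for a recovery step.

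Landing exactly on a singular point is an accident, but attraction to one is a failure of the method. In this paper we study when attraction occurs. For linear equations with $A$ real and nonsingular, we prove the following.

- If $A$ is symmetric, repeated minimization of $E$ along the residual either lands exactly on a singular point or converges geometrically, however indefinite $A$ may be (Theorem 1).
- For $n\ge2$, this iteration converges from almost every start in exactly two cases. Either $A$ is symmetric, or $A+A^t$ is semidefinite of rank at least two and $A$ has no purely imaginary eigenvalue (Theorem 2).
- If $A$ is symmetric, the conjugate residual method with an arbitrary first direction converges geometrically unless it meets an exactly singular residual (Theorem 3).

For nonlinear equations with symmetric Jacobian, the outcome depends on the line search. Under a condition on second derivatives, the two usual step rules create attracting singular points arbitrarily near a nonsingular indefinite solution. A third rule does not (Theorem 4).

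When the initial level set is bounded and the Jacobian is nonsingular on it, we prove global convergence of three descent methods:

- a derivative-free method that moves only along residuals, from any start that is not singular and with a small enough first step (Theorem 5);
- the restarted conjugate residual method with backtracking (Theorem 6);
- a conjugate residual method without restarts, if the Jacobian is also locally Lipschitz (Theorem 7).

The iteration along the residual, now also called GMRES(1), goes back to Krasnosel'skii and Krein [2]. It converges from *every* start precisely when $A+A^t$ is definite; see [3] for the rate. Embree [4] gives nonsymmetric examples of stagnation, and He [5] studies the worst-case factor, which is one for symmetric indefinite $A$. The convergence of the normalized residuals is a different question, studied from Akaike [6] to Colbrook, Stepaniants and Townsend [7]. We know of no earlier characterization of convergence from almost every start. Incorrect first directions were studied for conjugate gradients with positive definite $A$ in [8], [9].

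For nonlinear equations, the theory of residual-direction methods [10], [11] leaves open convergence to a singular point unless definiteness or monotonicity is assumed. Other nonlinear conjugate residual methods appear in [12]. Globally convergent methods for symmetric equations, based on approximate gradients of a merit function, are given in [13], [14], [15]. We make no claim to improve their complexity. Our subject is what the residual directions themselves accomplish.

**2. The minimal residual scheme.** Let $F(x)=Ax-b$ with $A$ nonsingular. Write $E_k=\|r_k\|^2$, $\rho_k=(r_k,Ar_k)$ and $\kappa=\|A\|\,\|A^{-1}\|$.

*Minimal residual scheme.* As long as $r_k\neq0$, put

$$x_{k+1}=x_k-\alpha_kr_k,\qquad r_{k+1}=r_k-\alpha_kAr_k,\qquad \alpha_k=\frac{\rho_k}{\|Ar_k\|^2}. \tag{2.1}$$

LEMMA 1. *If $A$ is symmetric, $\alpha_k\ne0$ and $r_{k+1}\ne0$, then*

(a) $\rho_{k+1}=-\rho_k+\alpha_k^2(Ar_k,A^2r_k)$,

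(b) $(r_{k+2},r_k)=\|r_{k+1}\|^2$,

(c) $(Ar_{k+2},Ar_k)=(\alpha_{k+1}/\alpha_k)^2\|Ar_{k+1}\|^2$.

*Proof.* Part (a) follows by expanding $\rho_{k+1}$. Since $(r_{k+1},Ar_k)=0$, both sides of (b) equal $(r_{k+1},r_k)$.

For (c), put $s=\alpha_{k+1}/\alpha_k$. Then

$$(Ar_{k+1},Ar_k)=(Ar_{k+1},r_k-r_{k+1})/\alpha_k=-s\|Ar_{k+1}\|^2 .$$

Also $I-\alpha_{k+1}A=s(I-\alpha_kA)+(1-s)I$. Hence

$$(Ar_{k+2},Ar_k)=(Ar_{k+1},(I-\alpha_{k+1}A)Ar_k)=[s-s(1-s)]\,\|Ar_{k+1}\|^2 .\qquad\square$$

Part (b) gives the known fact that $E_{k+1}/E_k$ never decreases [16]. Part (c) will keep this ratio from tending to one.

DEFINITION. A step is *short* if $|\alpha_k|\,\|A\|\le1/5$. Let $\eta$ be the value of $|\alpha_k|\,\|A\|$ at the first short step, and let $\eta=1/5$ if there is none.

THEOREM 1. *Let $A$ be symmetric and nonsingular. If $\eta=0$, the scheme has landed on a singular point. Otherwise no iterate is singular, and at every step*

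$$E_{k+1}\le\left(1-\frac1{\kappa^2(2\eta^{-2}+3\ln\kappa)}\right)E_k. \tag{2.2}$$

*Proof.* Scale so that $\|A\|=1$, and assume $\eta>0$. Put $c_k=|\alpha_k|\,\|Ar_k\|/\|r_k\|$. Then

$$E_{k+1}=(1-c_k^2)E_k,\qquad |\alpha_k|/\kappa\le c_k\le|\alpha_k| .$$

It is therefore enough to prove

$$\alpha_k^{-2}\le2\eta^{-2}+3\ln\kappa. \tag{2.3}$$

This is clear before the first short step. Let that step have index $j$, and define

$$J_k=\alpha_k^2\,\frac{\|Ar_k\|}{\|Ar_{k+1}\|},\qquad\text{so that}\qquad 1-|\alpha_k|\le\frac{\alpha_k^2}{J_k}\le1+|\alpha_k|. \tag{2.4}$$

We first show by induction that $0<|\alpha_k|\le1/4$ and $J_k\le1/20$ for $k\ge j$. For $k=j$ this follows from (2.4). Suppose it holds for $k$. The last term in Lemma 1(a) has modulus at most $|\alpha_k\rho_k|$, so $\rho_{k+1}\ne0$. By Lemma 1(c), $r_{k+2}\ne0$ and

$$J_{k+1}/J_k=\cos\angle(Ar_k,Ar_{k+2})\le1. \tag{2.5}$$

Thus $\alpha_{k+1}^2/(1+|\alpha_{k+1}|)\le1/20$, which gives $|\alpha_{k+1}|\le1/4$.

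Next we bound the total loss in (2.5). Lemma 1(b) gives

$$\sin^2\angle(r_k,r_{k+2})=\frac{c_k^2-c_{k+1}^2}{1-c_{k+1}^2}.$$

Put $\varepsilon_k=\sin^2\angle(Ar_k,Ar_{k+2})$. Since $\|A\|=1$, the distance from $Ar_k$ to the line spanned by $Ar_{k+2}$ is at most the distance from $r_k$ to the line spanned by $r_{k+2}$. Hence

$$\varepsilon_k\le\frac{\alpha_k^2}{c_k^2}\cdot\frac{c_k^2-c_{k+1}^2}{1-c_{k+1}^2}\le\frac{16}{15}\,\alpha_k^2\left(1-\frac{c_{k+1}^2}{c_k^2}\right)\le\frac1{15}.$$

Now $(1-\varepsilon)^{-1/2}-1\le\varepsilon/(2-2\varepsilon)$ and $\alpha_k^2/J_k\le5/4$. Therefore

$$\frac1{J_{k+1}}-\frac1{J_k}=\frac{(1-\varepsilon_k)^{-1/2}-1}{J_k}\le\frac57\left(1-\frac{c_{k+1}^2}{c_k^2}\right)\le\ln\frac{c_k^2}{c_{k+1}^2}.$$

Sum from $j$ to $k-1$ and put $X=\alpha_k^{-2}$. Using (2.4) and $c_j^2/c_k^2\le\kappa^2X/25$, we obtain

$$\tfrac34X\le\tfrac65\eta^{-2}+\ln(\kappa^2X/25)\le\tfrac65\eta^{-2}+2\ln\kappa+\tfrac1{25}X .$$

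This implies (2.3). $\square$

The proof applies unchanged to a bounded, invertible, self-adjoint operator on a Hilbert space.

The bound is sharp apart from constants and the logarithm. With $\|A\|=1$, (2.4) and (2.5) give $|\alpha_k|\le5\eta/4$ for $k\ge j$. Suppose that $\pm1/\kappa$ are eigenvalues and that $r_j$ has nonzero components along corresponding eigenvectors. Each later step multiplies the product of these two components by $1-\alpha_k^2/\kappa^2\ge1-2\eta^2/\kappa^2$.

**3. The role of symmetry.** We now allow any real nonsingular matrix in (2.1). The following test for attraction is used again in § 5.

LEMMA 2. *Let $T(x)=x-\alpha(x)v(x)$, where the scalar $\alpha$ and the vector $v$ are continuously differentiable near a zero $\bar x$ of $\alpha$. Put*

$$\nu=1-(\nabla\alpha(\bar x),v(\bar x))=\det T'(\bar x).$$

*If $|\nu|<1$, then every orbit starting close enough to $\bar x$ stays in a prescribed neighborhood of $\bar x$ and converges to a zero of $\alpha$.*

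*Proof.* Fix $\theta$ with $|\nu|<\theta<1$. By the mean value theorem, $|\alpha(Tx)|\le\theta|\alpha(x)|$ on a small ball about $\bar x$. While an orbit remains in this ball, its length is at most $|\alpha(x_1)|\sup\|v\|/(1-\theta)$. This bound tends to zero as $x_1\to\bar x$. $\square$

THEOREM 2. *Let $A$ be a real nonsingular $n\times n$ matrix, $n\ge2$, and let $S=(A+A^t)/2$. The scheme (2.1) converges to the solution for almost every $x_1$ if and only if one of the following holds:*

(a) *$A$ is symmetric;*

(b) *$S$ is semidefinite of rank at least two, and $A$ has no purely imaginary eigenvalue.*

*In every other case, $\lim E_k>0$ for a nonempty open set of starting points.*

*Proof.* We study the rational map $T(r)=r-\alpha(r)Ar$, where $\alpha(r)=(r,Sr)/\|Ar\|^2$. Let $\Sigma$ be the cone $(r,Sr)=0$. At a nonzero $r\in\Sigma$, the number in Lemma 2 is

$$\nu(r)=-\frac{(A^tr,Ar)}{\|Ar\|^2}. \tag{3.1}$$

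We use two facts.

(i) If $\det T'$ is not identically zero, then $T$ is a local diffeomorphism outside a null set. Inverse images of null sets are then null.

(ii) If $A$ has no purely imaginary eigenvalue, then $\ker S$ contains no nonzero invariant subspace of $A$, since $A$ would be skew-symmetric on that subspace.

*Case 1. $A$ is symmetric.* If $A$ is definite, there are no singular points. Otherwise $\nu=-1$ on $\Sigma\setminus\{0\}$, and by (i) almost every orbit avoids this set. Theorem 1 gives convergence.

*Case 2. $A$ has an eigenvalue $i\omega$ with $\omega$ real.* If $z^*$ is a corresponding left eigenvector, then $|z^*r_{k+1}|=|1-i\omega\alpha_k|\,|z^*r_k|\ge|z^*r_k|$. Convergence fails whenever $z^*r_1\ne0$. This case includes $S=0$.

*Case 3. $S$ is indefinite and $A$ is not symmetric.* By Lemma 2, it is enough to find a nonzero $r\in\Sigma$ with $|\nu(r)|<1$. Suppose there is none. Then

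$$\|Ar\|^2\le|(A^tr,Ar)|\le\|A^tr\|\,\|Ar\|\qquad(r\in\Sigma). \tag{3.2}$$

Consider the cosquare $C=(A^t)^{-1}A$, familiar from the theory of congruence. It has determinant one and satisfies $(Cr,ACr)=(r,Ar)$, so it preserves $\Sigma$. By (3.2),

$$\|ACr\|\le\|A^tCr\|=\|Ar\|\qquad(r\in\Sigma).$$

Thus $C$ maps $K$, the convex hull of $\{r\in\Sigma:\|Ar\|\le1\}$, into itself.

Choose a basis that diagonalizes the form $(r,Sr)$, with value $1$ on vectors $e_i$, value $-1$ on vectors $f_j$, and value $0$ on vectors $z_l$. The vectors $e_i\pm f_j$ and $e_1+f_1+z_l$ show that $\Sigma\setminus\ker S$ spans $R^n$. Hence the symmetric compact convex set $K$ has interior points. Its subset $CK$ has the same volume, so $CK=K$.

Since $AC^{-1}=A^t$, the equality $C^{-1}K=K$ gives $\|A^tr\|\le\|Ar\|$ on $\Sigma$. Equality therefore holds throughout (3.2), and $A^tr=\pm Ar$ for each $r\in\Sigma$. The minus sign means $Sr=0$. So $A^t=A$ on the spanning set $\Sigma\setminus\ker S$, a contradiction.

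In the remaining cases $S$ is semidefinite and (ii) applies. Replacing $A$ by $-A$ leaves $T$ unchanged, so we may take $S\ge0$ and hence $\alpha\ge0$.

*Case 4. $S=uu^t$ has rank one.* By (ii), there is $\bar r\perp u$ with $(u,A\bar r)>0$. Put $s_k=(u,r_k)$. Then

$$s_{k+1}=s_k-s_k^2\,(u,Ar_k)/\|Ar_k\|^2 .$$

On a small ball about $\bar r$, the inequality $s_k>0$ implies $0<s_{k+1}<s_k$ and $\|r_{k+1}-r_k\|\le M(s_k-s_{k+1})$, with $M$ fixed. An orbit with $s_1>0$ that starts close enough to $\bar r$ therefore has length at most $Ms_1$. It stays in the ball, and so stays away from zero.

*Case 5. $S$ has rank at least two.* Suppose $\lim E_k>0$. Since $\sum\alpha_k^2\|Ar_k\|^2\le E_1$, we have $\alpha_k\to0$. Every limit point $\bar r$ is then a nonzero vector in $\ker S$.

If $\sum\alpha_k=\infty$, then for any $t>0$ the products of consecutive factors $I-\alpha_kA$, begun at late indices, approximate $e^{-tA}$. So $e^{-tA}\bar r$ is also a limit point. These vectors span an invariant subspace of $\ker S$, contrary to (ii). Hence $\sum\alpha_k<\infty$, and the orbit converges to a nonzero point of $\ker S$. We must show that such orbits start from a null set.

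At nonzero points of $\ker S$ we have $T'=I$, so (i) applies. By a countable covering, it is enough to consider a small ball $U$ about one such point and to prove that

$$Z=\Big\{r:\ T^kr\in U\text{ for all }k\ge0,\quad \sum_{k\ge0}\alpha(T^kr)\le1\Big\}$$

is null. Take $U$ so small that $T$ is injective on it and $(\nabla\alpha,Ar)$ is small. Below, $c$ and $M$ denote positive constants.

On $U$, wherever $\alpha>0$, both $\det T'(r)$ and $\alpha(Tr)/\alpha(r)$ equal $1-(\nabla\alpha,Ar)+O(\alpha)$. Their quotient is thus $e^{O(\alpha)}$. Multiplying along an orbit gives

$$\det(T^k)'(r)\ge c\,\alpha(T^kr)\qquad(r\in Z,\ \alpha(r)>0). \tag{3.3}$$

The function $\sigma=\sqrt\alpha=\|S^{1/2}r\|/\|Ar\|$ is Lipschitz near $U$. After shrinking $U$, we have

$$|\sigma(Tr)-\sigma(r)|\le M\alpha(r),\qquad \sigma(Tr)\ge\sigma(r)/2. \tag{3.4}$$

For $\delta>0$, let $Z_\delta$ consist of those $r\in Z$ with $\sigma(r)>\delta\ge\sigma(T^kr)$ for all $k\ge1$. By injectivity, the sets $T^kZ_\delta$ are pairwise disjoint.

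Let $0<\varepsilon<\delta$. Along an orbit from $Z_\delta$, the last value of $\sigma$ above $\varepsilon$ is followed by a value above $\varepsilon/2$, and $\sigma$ then tends to zero. By (3.4), the sum of $\alpha$ over the points of the orbit with $\sigma\le\varepsilon$ is at least $\varepsilon/(2M)$. A change of variables and (3.3) now give

$$\operatorname{vol}\{r\in U:\sigma\le\varepsilon\}\ge\sum_k\operatorname{vol}\big(T^kZ_\delta\cap\{\sigma\le\varepsilon\}\big)\ge\frac{c\,\varepsilon}{2M}\operatorname{vol}Z_\delta .$$

The left side is $O(\varepsilon^2)$, because $S$ has rank at least two. Hence $Z_\delta$ is null. Every point of $Z\setminus\ker S$ has an iterate in some $Z_\delta$ with $\delta$ rational, so $Z$ is null by (i). $\square$

In particular, when $(r,Ar)$ takes both signs, convergence from almost every start is equivalent to symmetry.

**4. An incorrect first direction.** Let $A$ again be symmetric and nonsingular, and put $\mu=1/\|A^{-1}\|$. Choose $x_1$ and $p_1\ne0$ arbitrarily, and apply the ordinary steps of [1]:

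$$x_{k+1}=x_k-\alpha_kp_k,\qquad \alpha_k=\frac{(r_k,Ap_k)}{\|Ap_k\|^2}, \tag{4.1a}$$

$$p_k=r_k-\beta_kp_{k-1},\qquad\beta_k=\frac{(Ar_k,Ap_{k-1})}{\|Ap_{k-1}\|^2}\qquad(k\ge2). \tag{4.1b}$$

Finite termination is in general lost, but the descent cannot die out gradually.

THEOREM 3. *In (4.1), either some $r_k$ with $k\ge2$ is zero or singular, or*

$$E_{k+1}\le\frac{E_{k-1}}{1+\mu^2/B^2}\quad(k\ge3),\qquad\text{where}\quad B=\|A\|+\frac{\|Ar_3\|}{\sqrt{E_2-E_4}} .$$

*Proof.* Assume $\rho_k\ne0$ for all $k\ge2$. For these $k$ we have $r_k\perp Ap_{k-1}$, so $(r_k,Ap_k)=\rho_k$ and $p_k\ne0$. Since $Ap_k\perp Ap_{k-1}$, the vector $r_{k+1}$ is orthogonal to both of them, and hence to $Ar_k$. Substituting $\alpha_{k-1}Ap_{k-1}=r_{k-1}-r_k$ in (4.1b) gives $\beta_k=-\rho_k/\rho_{k-1}$ for $k\ge3$.

Put $z_k=Ap_k/\rho_k$ and $d_k=\|z_k\|^{-2}=E_k-E_{k+1}$. Then, for $k\ge3$,

$$r_k-r_{k+1}=d_kz_k,\qquad Ar_k=\rho_k(z_k-z_{k-1}),\qquad z_k\perp z_{k-1}. \tag{4.2}$$

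Let $w_k=z_k/\|z_k\|$ and $\gamma_k=\rho_k/\sqrt{d_{k-1}d_k}$. Applying $A$ to the first relation in (4.2) yields

$$Aw_k=\frac{\rho_k+\rho_{k+1}}{d_k}\,w_k-\gamma_kw_{k-1}-\gamma_{k+1}w_{k+1}.$$

Take the inner product with $\gamma_kw_{k-1}-\gamma_{k+1}w_{k+1}$. This shows that $\gamma_k^2+\gamma_k(Aw_k,w_{k-1})$ is independent of $k\ge3$. Consequently

$$\gamma_k^2-\|A\|\,|\gamma_k|\le\gamma_3^2+\|A\|\,|\gamma_3|,\qquad\text{and so}\qquad|\gamma_k|\le|\gamma_3|+\|A\| .$$

Finally, (4.2) gives $\|Ar_k\|^2=\gamma_k^2(E_{k-1}-E_{k+1})$. For $k=3$ this identifies $|\gamma_3|+\|A\|$ with $B$. For general $k$ it gives $E_{k-1}-E_{k+1}\ge\mu^2E_{k+1}/B^2$. $\square$

The telescoping step is of the kind found in Paige's analysis of the Lanczos process [17].

**5. Line searches for nonlinear equations.** From now on $F'$ is symmetric. Write $r=F(x)$ and $g=F'(x)r=\frac12\nabla E(x)$.

First let $F$ be infinitely differentiable near a solution $x^*$. Assume that $A=F'(x^*)$ is nonsingular, and put $\mu=1/\|A^{-1}\|$. We consider $T(x)=x-\alpha(x)r$, where $t=\alpha(x)$ solves $\Phi(x,t)=0$ for one of the following functions.

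A. *Linearization:* $\Phi=(r-tg,\,g)$.

B. *Minimization of $E$ on the line:* $\Phi=(F(x-tr),\,F'(x-tr)r)$.

C. *Orthogonality of the new residual to the change in the residual:* $\Phi=\big(F(x-tr),\ \int_0^1F'(x-str)r\,ds\big)$.

All three rules reduce to (2.1) for a linear equation. As $x\to x^*$, the function $\Phi/\|r\|^2$ and its $t$-derivative differ by $o(1)$ from those of $(r-tAr,Ar)/\|r\|^2$, uniformly for $|t|\le2/\mu$. The latter function is affine, with slope at most $-\mu^2$ and a zero in $[-1/\mu,1/\mu]$. On a punctured neighborhood of $x^*$, each $\Phi$ therefore has exactly one zero $\alpha(x)$ in $[-2/\mu,2/\mu]$. This zero depends smoothly on $x$ and vanishes exactly at the singular points.

THEOREM 4. *Under these assumptions the following hold.*

(a) *Suppose some $z$ satisfies $(z,Az)=0$ and $(z,F''(x^*)[z,z])\ne0$. Then, for each of rules A and B, every neighborhood of $x^*$ contains a nonempty open set of points whose iterates converge to singular points.*

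(b) *With rule C, the iterates from any point near enough to $x^*$ converge to $x^*$, unless one of them is exactly singular.*

*Proof.* Put $\tau=(r,F''(x)[r,r])$. Differentiation gives

$$(\nabla\rho,r)=2\|g\|^2+\tau,\qquad \Phi=\rho-t(\|g\|^2+\sigma\tau)+O(t^2),$$

where $\sigma=0,1,\frac12$ for rules A, B, C respectively. At a singular point, the number in Lemma 2 is therefore

$$\nu=-1+\frac{(2\sigma-1)\tau}{\|g\|^2+\sigma\tau}. \tag{5.1}$$

For (a), use the local inverse of $F$ to define $x$ by $F(x)=\varepsilon(z+sAz)$. As $\varepsilon\to0$, the function $\rho/\varepsilon^2$ tends, locally uniformly in $s$, to $2s\|Az\|^2+s^2(Az,A^2z)$. This limit changes sign at $s=0$. So for all small $\varepsilon\neq0$ there is a singular point with $s=o(1)$. At that point,

$$\|g\|^2=\varepsilon^2(\|Az\|^2+o(1)),\qquad \tau=\varepsilon^3\big((z,F''(x^*)[z,z])+o(1)\big).$$

Choose the sign of $\varepsilon$ so that $(2\sigma-1)\tau>0$. Then $-1<\nu<0$, and Lemma 2 applies.

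For (b), orthogonality gives, near $x^*$,

$$E(x)-E(Tx)=\|F(x)-F(Tx)\|^2\ge\tfrac12\mu^2\alpha(x)^2E(x).$$

The iterates thus remain near $x^*$. Suppose that none is singular and that $\lim E_k>0$. Then $\sum\alpha_k^2<\infty$, and the iterates approach a compact set of singular points.

By (5.1), $\nu=-1$ at every singular point, and in particular $\nabla\alpha\ne0$ there. Near these points,

$$\alpha(Tx)=\alpha(x)\Big[1-\int_0^1(\nabla\alpha(x-s\alpha(x)r),r)\,ds\Big].$$

The bracket is smooth and equals $-1$ on the regular hypersurface $\alpha=0$. It can therefore be written as $-1+\alpha\varphi$ with $\varphi$ smooth. For large $k$ we obtain

$$\alpha_{k+1}=-\alpha_k+\varphi(x_k)\alpha_k^2,\qquad \varphi(x_{k+1})-\varphi(x_k)=O(\alpha_k).$$

The quadratic terms cancel over two steps, leaving $\alpha_{k+2}=\alpha_k+O(\alpha_k^3)$. Hence $\alpha_{k+2}^{-2}=\alpha_k^{-2}+O(1)$, so $\alpha_k^{-2}=O(k)$. This contradicts $\sum\alpha_k^2<\infty$. $\square$

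For a global result, let $F$ be merely continuously differentiable on $R^n$. Put $\Omega=\{x:E(x)\le E(x_1)\}$ and

$$R(x,t)=\frac{E(x)-E(x-tr)}{\|F(x)-F(x-tr)\|^2}.$$

Rule C asks for $R=1$.

DEFINITION. The step $t$ is *acceptable* at $x$ if $R(x,t)\ge1/2$.

If $\rho(x)\ne0$, every sufficiently small step with the sign of $\rho(x)$ is acceptable. The next scheme chooses each step so that another acceptable step of comparable length is available after it.

*Look-ahead scheme.* Choose $t_1$ acceptable at $x_1$ and put $\delta=|t_1|$. Given $x_k$ and an acceptable $t=t_k$, put $t'=2t$ if $|t|\le\delta$, and $t'=t/2$ otherwise.

Case 1. $t'$ is acceptable at $x_k$. If $t'-t$ is acceptable at $x_k-tr_k$, take that point as $x_{k+1}$ and put $t_{k+1}=t'-t$. Otherwise put $x_{k+1}=x_k-t'r_k$ and $t_{k+1}=t-t'$.

Case 2. $t'$ is not acceptable at $x_k$. Find $s$ between $t$ and $t'$ with $1/2\le R(x_k,s)\le1$, by trying $s=t$ and then bisecting. Put $x_{k+1}=x_k-sr_k$ and $t_{k+1}=-s$.

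THEOREM 5. *There is an absolute constant $\zeta_0>0$ with the following property. Let $F'$ be continuous and symmetric, and let $\|g\|\ge\mu\|r\|$ on $\Omega$ for some $\mu>0$. Suppose that*

$$\|F'(y)\|\le L,\qquad\|F'(y)-F'(x)\|\le\omega\qquad(x\in\Omega,\ \|y-x\|\le3\delta\|r_1\|),$$

*and that $\zeta=\delta L+\omega/\mu\le\zeta_0$. Then the look-ahead scheme is well defined, its iterates converge to a solution, and*

$$E_{k+1}\le(1-\mu^2\delta^2/16)E_k .$$

*In particular, if $\Omega$ is bounded, $F'$ is nonsingular on $\Omega$ and $\rho(x_1)\ne0$, the conclusion holds for every sufficiently small $t_1$ with the sign of $\rho(x_1)$.*

*Proof.* All implied constants in this proof are absolute. Fix $x\in\Omega$ with $r\ne0$ and write $x(s)=x-sr$. Let $s$ and $t$ lie both in $[0,2\delta]$ or both in $[-2\delta,0]$, with $|t-s|\ge\delta/2$. We claim that

$$R(x(s),t-s)\le1\quad\text{implies}\quad R(x(t),s-t)\ge\tfrac12. \tag{5.2}$$

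The hypotheses give

$$F(x(s))=r-sg+O(\zeta\delta\|g\|), \tag{5.3}$$

and likewise for $t$. The step $t-s$ from $x(s)$, along its own residual, ends at $x(t)+\xi$, where

$$\xi=(t-s)\big(r-F(x(s))\big)=s(t-s)g+O(\zeta\delta^2\|g\|).$$

For $\zeta\le1/4$ we have $\|\xi\|\le\delta\|r\|$, so the hypotheses cover the segment from $x(t)$ to $x(t)+\xi$. Let $\bar H$ be the mean of $F'$ on this segment. Then $\bar H$ is symmetric, and

$$\bar HF(x(t))=g+O(\zeta\|g\|),\qquad \bar H\xi=O(\zeta\delta\|g\|).$$

It follows that

$$E(x(t)+\xi)-E(x(t))=2(\bar HF(x(t)),\xi)+\|\bar H\xi\|^2=2s(t-s)\|g\|^2+O(\zeta\delta^2\|g\|^2).$$

Put $G=(t-s)^2\|g\|^2$. The denominator of $R(x(s),t-s)$ is $(1+O(\zeta))G$, and its numerator is

$$E(x(s))-E(x(t))-2s(t-s)\|g\|^2+O(\zeta G).$$

The same statements hold with $s$ and $t$ interchanged, and the two numerators have sum $(2+O(\zeta))G$. If the first ratio is at most one, the second is thus at least $1-O(\zeta)$. This proves (5.2) for small $\zeta_0$.

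By induction, every $t_k$ and every step taken has modulus in $(\delta/2,2\delta]$, and no residual vanishes, since $2\delta L<1$. The search in Case 2 terminates because $R(x_k,\cdot)$ is continuous between $t$ and $t'$. The acceptability of $t_{k+1}$ follows from (5.2), applied to the pair $(t,t')$ in Case 1 and to the pair $(0,s)$ in Case 2.

Every step taken is acceptable. By (5.3), it lowers $E$ by at least $\delta^2\|g_k\|^2/16\ge\mu^2\delta^2E_k/16$. The displacements are at most $2\delta\|r_k\|$ and are therefore summable. The last assertion follows from compactness and the uniform continuity of $F'$ on bounded sets. $\square$

Underlying (5.2) is the known fact that a difference of nearby residuals approximates a multiple of $g$ [1], [13]. Steps of opposite signs are exploited for convex-concave problems in [18]. The additional content of Theorem 5 is that every single step along a residual can be made to decrease $E$.

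**6. Application to nonlinear conjugate residuals.** In this section we assume that $F$ has a continuous symmetric Jacobian on $R^n$, that $\Omega$ is bounded, and that $F'$ is nonsingular on $\Omega$. Let $\mu>0$ be a lower bound for the singular values of $F'$ on $\Omega$. Write $H_k=F'(x_k)$ and $g_k=H_kr_k$. The schemes stop if $r_k=0$.

Given a direction $p_k$, we put $x_{k+1}=x_k-\alpha_kp_k$ and choose $\alpha_k$ by Armijo backtracking. That is, $\alpha_k$ is the first of the numbers

$$\alpha=2^{-i}\,\frac{(g_k,p_k)}{\|H_kp_k\|^2},\quad i=0,1,\dots,\qquad\text{with}\qquad E(x_k-\alpha p_k)\le E_k-\tfrac12\alpha(g_k,p_k). \tag{6.1}$$

If $p_k=0$, take $\alpha_k=0$. For a linear equation the first trial is accepted. Every trial displacement has length at most $\|r_k\|/\mu$, so all trial points lie in a fixed ball. Let $L$ be a bound and $\omega(\cdot)$ a modulus of continuity for $F'$ on that ball.

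*Restarted scheme.* Work in cycles of $m\ge2$ steps. Numbering within a cycle, take $p_1=r_1$. Take $p_2=r_2-\beta p_1$ if $\alpha_1\neq0$, and $p_2=H_2r_2-\beta p_1$ if $\alpha_1=0$, with $\beta$ determined by $(H_2p_2,H_2p_1)=0$. The remaining directions may be chosen by the formulas of [1] with $A=H_k$, or in any other way.

THEOREM 6. *Under the assumptions of this section, every cycle of the restarted scheme multiplies $E$ by at most a fixed factor less than one, and the iterates converge to a solution.*

*Proof.* We first observe that a step satisfying

$$|(g,p)|\ge\varepsilon\|r\|\,\|p\|>0 \tag{6.2}$$

reduces $E$ by a fraction that depends only on $\varepsilon$ and the problem. For a trial displacement $s$,

$$E(x-s)\le E(x)-2(g,s)+2\omega(\|s\|)\|r\|\,\|s\|+L^2\|s\|^2 .$$

Thus the test (6.1) is passed whenever $\|s\|\le c(\varepsilon)\|r\|$, for some $c(\varepsilon)>0$. The first trial has length at least $\varepsilon\|r\|/L^2$. The accepted length is therefore at least a fixed multiple of $\|r\|$, and (6.1) and (6.2) give the asserted reduction.

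If $|\rho_1|\ge\varepsilon\|r_1\|^2$, this observation applies to the first step of the cycle. Otherwise $|\alpha_1|\le\varepsilon/\mu^2$. Put $v=(r_1-r_2)/\alpha_1$, or $v=g_1$ if $\alpha_1=0$. In either case $p_2$ is a nonzero scalar multiple of

$$p=v-\gamma r_1,\qquad \gamma=\frac{(H_2v,H_2r_1)}{\|H_2r_1\|^2},\qquad|\gamma|\le\frac{L^2}\mu .$$

As $\varepsilon\to0$, both $v$ and $g_2$ equal $g_1+o(1)\|r_1\|$, uniformly over all cycles. For a sufficiently small fixed $\varepsilon$ we obtain

$$(g_2,p)=\|g_1\|^2-\gamma\rho_1+o(1)\|r_1\|^2\ge\tfrac12\mu^2\|r_1\|^2 .$$

Since $\|p\|\le(L+L^2/\mu)\|r_1\|$ and $\|r_2\|\le\|r_1\|$, the second step satisfies (6.2) with another fixed constant. The residuals thus decrease geometrically, and the displacements are summable. $\square$

This extends the familiar linear fact that two conjugate residual steps do at least as well as one gradient step on $E$.

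Restarts can be avoided by limiting the component of the direction orthogonal to the residual. Let $\Pi_k$ be the orthogonal projection onto $r_k^\perp$.

*Unrestarted scheme.* Put $p_0=0$ and $W_1=0$. If $\rho_k\ne0$, let $p_k$ minimize $\|H_kp\|$ subject to

$$p\in\operatorname{span}\{r_k,p_{k-1}\},\qquad(g_k,p)=1,\qquad\|\Pi_kp\|^2\le W_k. \tag{6.3}$$

If $\rho_k$ is exactly zero, take $p_k=g_k/\|g_k\|^2$. Find $\alpha_k$ from (6.1), and put

$$W_{k+1}=W_k+\alpha_k\|p_k\|^2/\|r_k\|^2 .$$

The vector $r_k/\rho_k$ is feasible in (6.3). Finding $p_k$ amounts to minimizing a quadratic in one variable over an interval. No tolerance for nearly singular residuals is involved.

THEOREM 7. *Add to the assumptions of this section that $F'$ is locally Lipschitz. Then the unrestarted scheme converges to a solution. For a linear equation, it produces the iterates of the conjugate residual method as long as no residual is singular.*

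*Proof.* We begin with the linear assertion. By [1, Theorem 1], the conjugate residual directions, when divided by $\rho_k$, satisfy

$$p_k=p_{k-1}+r_k/\rho_k,\qquad(r_k,Ap_{k-1})=0,\qquad(r_k,Ap_k)=1 .$$

By [1, Theorem 2], $x_{k+1}$ minimizes $E$ on $x_1+\operatorname{span}\{p_1,\dots,p_k\}$. Hence $p_k$ is the unique minimizer of $\|Ap\|$ under the first two constraints in (6.3). It remains to check the third.

Put $Y_k=(p_k,Ap_k)$. The relations above give $Y_{k+1}=Y_k+1/\rho_{k+1}$ and $E_{k+1}=E_k-\alpha_k$. Induction then gives $(r_k,p_k)=Y_kE_k$ and $(r_{k+1},p_k)=Y_kE_{k+1}$. Therefore

$$\|\Pi_{k+1}p_{k+1}\|^2=\|p_k\|^2-Y_k^2E_{k+1}=\|\Pi_kp_k\|^2+\alpha_kY_k^2 .$$

Since $Y_k^2\le\|p_k\|^2/E_k$, the third constraint holds by induction.

Now let $F$ be nonlinear and suppose $\lim E_k>0$. Then $\|r_k\|$ and $\|g_k\|$ are bounded above and away from zero. Below, the positive constants $c$, $C$ and all implied constants are independent of $k$ and of a large number $K$, which is chosen last.

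The first trial in (6.1) has $\alpha\|p_k\|^2\in[L^{-2},\mu^{-2}]$. Since $\nabla E$ is Lipschitz, a trial is accepted once $\alpha\|p_k\|^2$ is small enough. Thus

$$c\le\alpha_k\|p_k\|^2\le C,\qquad ck\le W_k\le Ck\quad(k\ge2),\qquad\sum\|p_k\|^{-2}<\infty, \tag{6.4}$$

where the last relation follows from $E_k-E_{k+1}\ge\alpha_k/2$. In particular $\|p_k\|\to\infty$, so $\rho_k=0$ occurs only finitely often. We consider only later indices.

Call $k$ *slow* if $\|p_k\|>K\sqrt k$. By (6.4) and the divergence of the harmonic series, there are arbitrarily long runs of slow indices, arbitrarily late. We show that this is impossible. Write

$$p_k=Yr_k+u_k,\qquad u_k=\Pi_kp_k,\qquad P_k=(g_k,u_k),\qquad Y\rho_k=1-P_k .$$

*Step 1. If $k$ is slow, then $-C/K\le P_k<1$.* If $|P_k|\ge1$, the vector $u_k/P_k$ is feasible. Minimality would give $\|p_k\|\le(L/\mu)\sqrt{W_k}$, which is impossible for large $K$. So $|P_k|<1$.

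Since $\|u_k\|/\|p_k\|\le C/K$, we have $|Y|\ge c\|p_k\|$. Hence $|\rho_k|\le C/(K\sqrt k)$ and $c\le\alpha_kY^2\le C$. Now compare $p_k$ with the feasible vector $(1+P_k)r_k/\rho_k-u_k$. Minimality gives

$$(1-P_k)\frac{\|g_k\|}{|\rho_k|}-L\|u_k\|\le(1+P_k)\frac{\|g_k\|}{|\rho_k|}+L\|u_k\|,$$

and so $P_k\ge-C/K$.

*Step 2. A slow step adds a multiple of the gradient to the orthogonal component.* Let $\bar H$ be the mean of $F'$ over the step, and put $\tilde u=\Pi_{k+1}p_k$. Since $r_k-r_{k+1}=\alpha_k\bar Hp_k$,

$$\tilde u=\Pi_{k+1}\big(u_k+\alpha_kY^2\bar Hr_k+\alpha_kY\bar Hu_k\big).$$

The step has length $O(1/\|p_k\|)$. So $\bar H-H_k$, $\Pi_{k+1}-\Pi_k$ and $g_{k+1}-g_k$ are all $O(1/(K\sqrt k))$. Also $\Pi_kg_k=g_k+O(\rho_k)$. It follows that

$$\tilde u=u_k+\alpha_kY^2g_k+O(1/K).$$

Put $\tilde P=(g_{k+1},\tilde u)$. For large $K$ there is $c_0>0$, independent of $K$, such that

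$$\|\tilde u\|\le\sqrt{W_k}+C,\qquad\tilde P=P_k+\alpha_kY^2\|g_k\|^2+O(1/K)\ge P_k+c_0\ge c_0/2. \tag{6.5}$$

*Step 3. If $k$ is large and both $k$ and $k+1$ are slow, then $P_{k+1}\ge P_k+c_0/2$.* The vector $\tilde u/\tilde P$ satisfies the first two constraints at index $k+1$ and has norm at most $C\sqrt k$. If the third constraint were inactive at $p_{k+1}$, convexity would give $\|p_{k+1}\|\le C\sqrt k$, contrary to slowness. Hence $u_{k+1}=\theta\tilde u$, where

$$|\theta|=\sqrt{W_{k+1}}/\|\tilde u\|\ge1-C/\sqrt k .$$

Now $P_{k+1}=\theta\tilde P$. Step 1 and (6.5) exclude $\theta<0$ when $K$ is large. Therefore $P_{k+1}\ge(1-C/\sqrt k)(P_k+c_0)$, which proves the assertion.

Steps 1 and 3 bound the length of every late run of slow indices. This contradiction shows that $E_k\to0$. The solutions in $\Omega$ are finite in number and the displacements tend to zero, so the iterates converge to one of them. $\square$

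The comparison with the harmonic series follows the convergence proofs of Zoutendijk [19] and Al-Baali [20] for the Fletcher–Reeves method. In that method the gradient is put into each direction explicitly. Here it enters through symmetry, in Step 2.

We close with some remarks on the constrained problem (1.2). At a minimizer with independent constraint gradients and the second order sufficient condition, $F'$ is nonsingular and indefinite. Theorem 4(a) applies already to the minimization of $u_1^2/2+u_2^3/6$ subject to $u_2=0$, with $z$ the unit vector in the $u_2$ direction. Under their hypotheses, Theorems 5–7 give convergence to a solution of the Lagrange conditions, which need not be a minimizer. The scheme of Theorem 5 uses only first derivatives of $f$ and $h$, while those of § 6 also use products with $F'$.

All of these results assume exact arithmetic, and no rate is proved in Theorems 4(b) and 7. We have not settled the behavior of the triangulation procedure of [1], or of formula (4.1b) when it is applied to a nonlinear equation without restarts.
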